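# SIGNATURES OF THE UNIFORM PROCESS: AN EXCHANGEABILITY CORRECTION THAT PRODUCES ZIPF'S LAW

Claude

*Autonomous unpublished manuscript*

**Abstract**

The uniform process is a prior for partitions designed to avoid the "rich-get-richer" behaviour of the Dirichlet process. It is not exchangeable. A proposed correction evaluates its density at the signature of a partition, the list of cluster sizes from largest to smallest, and then renormalizes. We determine what prior this correction defines, for a fixed parameter $\theta$ and sample size $n\to\infty$. The number of clusters changes from $\sqrt{2\theta n}$ to $n/\log^2 n$. Apart from a vanishing fraction of the smallest clusters, the $i$-th largest has size asymptotic to $n/((\theta+i)\log n)$, which is Zipf's law. We prove a large deviation principle and a three-term expansion for the number of clusters, and find the histogram of cluster sizes up to size $n^{1/30}$. The large deviation principle and Zipf's law hold unchanged in the posterior for three standard classes of mixture models, for all data satisfying a moment bound. Sorting in the opposite direction gives order $\sqrt n$ clusters, most of nearly equal size.

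**Keywords:** Uniform process, Exchangeability, Random partitions, Zipf's law

## 1 Introduction

A Bayesian clustering model needs a prior distribution on the partitions of $n$ observations. The usual choices, the Dirichlet and Pitman-Yor processes, attach new observations preferentially to clusters that are already large. The uniform process of Qin *et al.* (2003) removes this preference by treating all existing clusters alike. Dicker and Jensen (2008) proved that it produces about $\sqrt{2\theta n}$ clusters. They also conjectured from simulations that the expected number of clusters of each fixed size tends to $\theta$.

The price of uniformity is that the probability of a partition depends on the order of the observations. Jensen and Liu (2008) and Dicker and Jensen (2008, Section 5) propose a correction, based on an idea that they attribute to Green and Richardson (2001). One sorts the cluster sizes from largest to smallest, evaluates the density at this *signature*, and multiplies by a normalizing constant. The result is exchangeable. However, the constant is left unspecified, and the asymptotic results concern only the uncorrected process. This leaves two questions:

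1. What do partitions drawn from the corrected prior look like?
2. If they differ from those of the uniform process, do the data remove the difference?

We show that the correction replaces the uniform process by a very unequal prior, with about $n/\log^2n$ clusters whose ranked sizes follow Zipf's law. For the mixture models and moment conditions of Section 4, the answer to the second question is no: the posterior has the same first-order behaviour, with the same constants.

We know of no previous analysis of this prior. Wallach *et al.* (2010), in a later version of the paper of Dicker and Jensen, condition on a fixed order of the observations instead. Lee and Sang (2022) characterize the preference for balanced clusters among priors of Gibbs form, whereas the weights here depend on the ranks of the clusters. Among posterior results, Miller and Harrison (2014) show that Dirichlet and Pitman-Yor mixtures are inconsistent for the number of components. Closest to our second question is Ascolani (2026). He proves that the posterior number of clusters in a Dirichlet process mixture has the same order $\log n$ as under the prior, assuming a well-specified finite mixture and a large enough concentration parameter. For the signature prior we obtain the exact constant and the large deviation rate, and we do not assume that the model is correct.

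Section 2 defines the prior. Its asymptotic behaviour is described in Section 3, and that of the posterior in Section 4. Section 5 interprets the normalizing constant as a distance from exchangeability, and Section 6 discusses the results. The longer proofs are in the appendices.

## 2 Prediction Rules and Signatures

Fix $\theta>0$. For a partition $\pi$ of $\{1,\dots,n\}$, let $K=K_n$ be the number of clusters and $C_j=C_{j,n}$ the number of clusters of size $j$. The signature of $\pi$ is the list $\mathbf N=(N_1\ge\dots\ge N_K)$ of cluster sizes. We put $N_i=0$ for $i>K$.

### 2.1 Uniform prediction rule

Under the uniform process (UN), observations arrive one at a time. When $K$ clusters are present,

$$\Pr(\text{join a given cluster}\mid \mathrm{UN})=\frac1{\theta+K},\qquad \Pr(\text{start a new cluster}\mid\mathrm{UN})=\frac\theta{\theta+K}. \tag{1}$$

Suppose that the first $N_1$ observations form one cluster, the next $N_2$ form another, and so on. This partition has probability

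$$w(\mathbf N)=\frac{\theta^{K-1}(\theta+K)}{\prod_{i=1}^K(\theta+i)^{N_i}}, \tag{2}$$

which is formula (17) of Dicker and Jensen (2008).

### 2.2 Signature prior

Write $w(\pi)$ for the value of (2) at the signature of $\pi$. The signature prior (SG) is

$$\Pr(\pi\mid\mathrm{SG})=\frac{w(\pi)}{Z_n},\qquad Z_n=\sum_\pi w(\pi), \tag{3}$$

where the sum is over all partitions of $\{1,\dots,n\}$. The reversed signature prior (RS) is defined in the same way, with the sizes in (2) listed from smallest to largest.

A conditional distribution already shows the effect of sorting. Remove one observation and suppose that the others form $K$ clusters. Define the rank of a cluster as one plus the number of strictly larger clusters. Taking ratios in (2), the removed observation satisfies

$$\Pr(\text{join a given cluster of rank } i\mid\mathrm{SG})\propto\frac1{\theta+i},\qquad \Pr(\text{start a new cluster}\mid\mathrm{SG})\propto\frac{\theta}{\theta+K}. \tag{4}$$

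Large clusters are favoured again, now through their rank. Attachment by rank is a known source of power laws in growing networks (Fortunato *et al.*, 2006). But (4) describes conditional distributions at a fixed $n$, and does not give a sequential construction of (3).

## 3 Asymptotic Behaviour of Signature Priors

All limits are taken as $n\to\infty$ with $\theta$ fixed. We write $u_n\sim v_n$ when $u_n/v_n\to1$, and $\psi=\Gamma'/\Gamma$.

### 3.1 Number of clusters and ranked sizes for the signature prior

**Theorem 3.1.** *Under* SG, *the variables $K_n\log^2n/n$ satisfy the large deviation principle on $[0,\infty)$ with speed $n/\log n$ and rate function*
$$I(c)=c-1-\log c .$$
*In particular, $K_n\log^2n/n\to1$ in probability and in mean.*

**Theorem 3.2.** *For every $\epsilon\in(0,1)$ there is $\gamma>0$ such that, under* SG *and for all large $n$,*

$$\Pr\left(\max_{i\le(1-\epsilon)n/\log^2n}\left|\frac{(\theta+i)N_i\log n}{n}-1\right|>\epsilon\right)\le e^{-\gamma n/\log n}. \tag{5}$$

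Both theorems are proved in Appendix A. The idea is to compare (3) with an urn scheme that has a random number of boxes, in the spirit of Stam's (1983) construction of a uniformly distributed set partition. Here box $i$ has weight $1/(\theta+i)$, and $k$ boxes are used with probability roughly proportional to $\theta^k(\log k)^n/k!$. This expression is largest near $k=n/\log^2n$.

Summing the sizes in (5) shows how unequal the clusters are. For each $\delta\in(0,1)$, the $n^\delta$ largest clusters contain a fraction of the observations tending to $\delta$, although they are a vanishing fraction of the clusters. Still, the largest cluster has size $o(n)$, so SG has the microclustering property of Miller *et al.* (2015).

### 3.2 $\mathrm E(K_n)$ and $\mathrm E(C_{j,n})$ for the signature prior

The parameter $\theta$ is meant to control the number of clusters, yet it is absent from Theorem 3.1. It first appears in the third term of the expansion.

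**Theorem 3.3.** *With $c_\theta=\psi(1+\theta)+\log\theta+1-\frac12\log(2\pi)$,*

$$\mathrm E(K_n\mid\mathrm{SG})=\frac n{\log^2n}\left(1+\frac{9\log\log n}{2\log n}+\frac{c_\theta+o(1)}{\log n}\right). \tag{6}$$

To describe the histogram of cluster sizes, put

$$\lambda_n=\log n-\tfrac52\log\log n-\log\theta-1+\tfrac12\log(2\pi), \tag{7}$$

and let $\rho:\mathbb R\to(0,1)$ be the unique solution of

$$\rho'=\rho\sqrt{2(\rho-1-\log\rho)},\qquad \rho(\tau)\sim e^{-1-\tau^2/2}\quad\text{as }\tau\to-\infty. \tag{8}$$

This function increases from 0 to 1.

**Theorem 3.4.** *Let $j=j_n$ satisfy $1\le j\le n^{1/30}$, and put $\tau_n=(j-\log n)/\sqrt{\log n}$.*

*(a) If $\tau_n\to-\infty$, then $\mathrm E(C_{j,n}\mid\mathrm{SG})\sim\theta\lambda_n^j/j!$.*

*(b) If $\tau_n$ is bounded below, then $\mathrm E(C_{j,n}\mid\mathrm{SG})\sim\rho(\tau_n)\,n/(j^2\log n)$.*

*In both cases $C_{j,n}/\mathrm E(C_{j,n})\to1$ in probability.*

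Theorems 3.3 and 3.4, including the existence and uniqueness of $\rho$, are proved in Appendix C. For fixed $j$, the constant $\theta$ conjectured for the uniform process is replaced by $\theta(\log n)^j/j!$. The histogram rises along a Poisson curve to a height of about $n/\log^3n$ near $j=\log n$, and then falls as $j^{-2}$.

The differential equation that connects these two regimes also occurs in statistical physics. It is a limiting case of the stationary mean-field equation for diffusions that repel according to rank, which Le Doussal (2021) solves using the Lambert function. What we add is its derivation for the partition (3), together with the boundary condition that determines $c_\theta$.

### 3.3 Number of clusters and sizes for the reversed signature prior

One might hope that decreasing order was simply the wrong choice. Increasing order restores the growth rate $\sqrt n$, but it concentrates the histogram near a single size.

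**Theorem 3.5.** *Under* RS, *$K_n/\sqrt n\to\sqrt{(2\theta+1)/3}$ in probability and in mean. Moreover, there is a constant $B=B(\theta)$ such that*
$$\Pr\left(\frac1{K_n}\sum_{i=1}^{K_n}\left|N_i-\frac n{K_n}\right|\le B\right)\to1 .$$

The proof is in Appendix D. A typical cluster has size of order $\sqrt n$ and differs from the mean size by a bounded number of observations. Thus the direction of sorting, which looks like a convention, decides between Zipf's law and near equality.

## 4 Posterior Behaviour in Mixture Models

Suppose that each cluster draws a parameter $\phi$ from a base distribution $\nu$, and that its observations are independent with density $f(\cdot\mid\phi)$. Given data $y_1,\dots,y_n$, the posterior under SG is

$$\Pr(\pi\mid\mathbf y)\propto w(\pi)\prod_{S\in\pi}\int\prod_{t\in S}f(y_t\mid\phi)\,\nu(d\phi). \tag{9}$$

The model is fixed as $n$ grows, and the data are treated as deterministic. We consider three settings. In the first and third, $\delta>0$ is arbitrary.

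- **Normal.** The kernel is $d$-variate normal with mean $\phi$ and a fixed nonsingular covariance, and $\nu$ is a nondegenerate normal distribution. The averages $n^{-1}\sum_t|y_t|^{2+\delta}$ are bounded.
- **Multinomial.** The observations are count matrices of fixed dimensions with bounded totals. The kernel is product-multinomial and $\nu$ is a product of Dirichlet distributions. These are the kernel and base distribution of the fixed-width motif model of Jensen and Liu (2008).
- **Lipschitz.** The parameter space is a compact convex subset of $\mathbb R^d$ with nonempty interior, on which $\nu$ has a density bounded away from zero. The kernel is positive and satisfies $|\log f(y\mid\phi)-\log f(y\mid\phi')|\le b(y)|\phi-\phi'|$. The averages $n^{-1}\sum_tb(y_t)^{1+\delta}$ are bounded.

**Theorem 4.1.** *In each of these settings, Theorems 3.1 and 3.2 hold with the prior replaced by the posterior (9).*

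The proof is in Appendices A and B. By the strong law of large numbers, the theorem applies almost surely to independent observations from any distribution with the stated moment. The data may come from one normal component, from ten distant components, or from no mixture at all. In each case the posterior has about $n/\log^2n$ clusters, and the largest has about $n/((1+\theta)\log n)$ members.

The reason is that the weights $1/(\theta+i)$ have a divergent sum, so their normalized values are all small. A mixture with these weights can therefore imitate the best possible mixing distribution, at a cost of $o(n/\log n)$ in log likelihood. A departure from Zipf's law costs order $n/\log n$ in log prior probability, which the data cannot repay.

## 5 Exchangeability and the Normalizing Constant

There is one precise sense in which SG is the best exchangeable substitute for the uniform process. It is the normalized maximum likelihood distribution of Shtarkov (1987), with the order of arrival as the unknown parameter.

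**Proposition 5.1.** *We have $w(\pi)=\max_\sigma\Pr(\sigma\pi\mid\mathrm{UN})$, where $\sigma$ ranges over permutations of the observations. Consequently,*
$$\min_{Q\text{ exchangeable}}\ \max_\pi\frac{\Pr(\pi\mid\mathrm{UN})}{Q(\pi)}=Z_n,$$
*and* SG *is the only minimizer. Furthermore,*

$$Z_n^{1/n}=\log n-2\log\log n-\psi(1+\theta)-1+o(1). \tag{10}$$

*Proof.* Let $K_t$ be the number of clusters among the first $t$ observations. By (1),
$$\Pr(\pi\mid\mathrm{UN})=\theta^{K-1}(\theta+K)\prod_{t=1}^n(\theta+K_t)^{-1}.$$
For every order of arrival, $K_t\ge\min\{i:N_1+\dots+N_i\ge t\}$. Equality holds for all $t$ when the clusters arrive one after another in decreasing order of size. This proves the first assertion.

For exchangeable $Q$, the maximum in the second assertion is therefore $\max_\pi w(\pi)/Q(\pi)$. This is at least $\sum_\pi w(\pi)$, with equality only when $Q=w/Z_n$. Formula (10) is derived in Appendix A. ∎

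Thus every exchangeable prior underweights some partition, relative to the uniform process, by a factor of at least $\exp\{(1+o(1))\,n\log\log n\}$. The proposition also explains the results of Section 3. The signature credits each partition with its most favourable order of arrival, however atypical that order is.

## 6 Discussion

Evaluating the uniform process at a signature defines a new prior, with a different number of clusters and a different histogram of sizes. With decreasing order, $\theta$ loses its leading-order control of the number of clusters. In the settings of Theorem 4.1, the data have no such control either. A Zipf law found in such a posterior is therefore not, for large $n$, evidence of a Zipf law in the population. On the other hand, (3) is a simple finitely exchangeable model for applications in which Zipf's law is wanted.

Our results have several limits. They concern fixed $\theta$, and the corrections in (6) decay slowly, so they should not be read as approximations for samples as small as the 106 motifs in the first application of Jensen and Liu (2008). They do not concern the fixed-order posterior of Wallach *et al.* (2010), or samplers that use (1) in place of (4). Theorems 3.3–3.5 are proved only for the priors. Finally, Theorem 4.1 does not cover growing dimension or unbounded mixture likelihoods.

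## A Proof of Theorems 3.1 and 3.2

Throughout the appendices we write
$$\ell=\log n,\qquad a_i=\frac1{\theta+i},\qquad H_k=\sum_{i=1}^ka_i=\log k-\psi(1+\theta)+O(1/k).$$
We use two standard facts. There are at most $e^{3\sqrt n}$ signatures (Apostol, 1976, Theorem 14.5). Also, positive vectors $p,q$ with equal sums satisfy

$$\sum_ip_i\log(p_i/q_i)\ge\sum_i(\sqrt{p_i}-\sqrt{q_i})^2. \tag{11}$$

We treat the prior and the posterior together. For a mixing distribution $G$, let $f_G=\int f(\cdot\mid\phi)\,G(d\phi)$. Put $\Lambda=\sup_G\prod_tf_G(y_t)$, which is positive and finite in the settings of Section 4. Define
$$m(\pi)=\frac1\Lambda\prod_{S\in\pi}\int\prod_{t\in S}f(y_t\mid\phi)\,\nu(d\phi),\qquad M_k=\frac1\Lambda\int\prod_{t=1}^n\left(\sum_{i=1}^k\frac{a_i}{H_k}f(y_t\mid\phi_i)\right)\prod_{i=1}^k\nu(d\phi_i).$$
Note that $M_k\le1$. We prove both theorems for the posterior under the single assumption

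$$\log M_{\lfloor cn/\ell^2\rfloor}=o(n/\ell)\qquad\text{for every }c>0. \tag{12}$$

The prior is the case in which $f$ does not depend on $\phi$. Then $m\equiv1$ and $M_k=1$, so (12) holds.

Let $W(\mathbf N)$ be the sum of $w(\pi)m(\pi)$ over partitions with signature $\mathbf N$, and put
$$T_k=\frac{\theta^kH_k^n}{k!},\qquad D(\mathbf N)=\sum_{i=1}^KN_i\log\frac{N_iH_K}{na_i}\ge0 .$$

**Lemma A.1.** *For every signature $\mathbf N$,*

$$W(\mathbf N)\le(1+K/\theta)\,(en/K)^K\,T_K\,e^{-D(\mathbf N)}. \tag{13}$$

*For every $k\ge1$,*

$$T_kM_k\le\sum_{\mathbf N:\,K\le k}\frac{\theta^{k-K}}{(k-K)!}\,W(\mathbf N). \tag{14}$$

*Proof.* We have $\prod_t\sum_{i\le K}(N_i/n)f(y_t\mid\phi_i)\le\Lambda$. Expand the product as a sum over maps from observations to $\{1,\dots,K\}$. Keep only the maps with fibre sizes $N_1,\dots,N_K$, and integrate the parameters. Each partition with signature $\mathbf N$ arises from $\prod_jC_j!$ such maps, so
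$$\prod_i(N_i/n)^{N_i}\ \prod_jC_j!\sum_{\pi\text{ with signature }\mathbf N}m(\pi)\le1 .$$
The number $K!/\prod_jC_j!$ counts the rearrangements of $\mathbf N$, so it is at most $\binom{n-1}{K-1}\le(en/K)^K$. Since $\prod_i(na_i/N_i)^{N_i}=H_K^ne^{-D(\mathbf N)}$, we obtain (13).

Next expand $H_k^nM_k$ as a sum over maps $z$ into $\{1,\dots,k\}$. A partition $\pi$ with $K$ clusters arises from $k!/(k-K)!$ maps. For each of them, the rearrangement inequality gives
$$\prod_ta_{z(t)}\le\prod_ia_i^{N_i}\le\theta^{-K}w(\pi).$$
Summing and multiplying by $\theta^k/k!$ gives (14). ∎

**Upper bound and normalization.** Let $k_0=\lfloor n/\ell^2\rfloor$ and $Q_n=H_{k_0}^n$, and write $c=k\ell^2/n$. Uniformly for $c$ in compact subsets of $(0,\infty)$, Stirling's formula gives

$$\log(T_k/Q_n)=\frac n\ell\,(\log c-c+o(1)),\qquad k\log(en/k)=o(n/\ell). \tag{15}$$

We also need to bound $\log\{(en/k)^kT_k/Q_n\}$ outside compact sets.

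- For $c\le\delta$ it is at most $(n/\ell)(\log\delta+o(1))$. Indeed, $H_k$ and $(en/k)^k$ increase with $k$, and $\theta^k/k!\le e^\theta$.
- For $c$ above a large constant it is at most $-cn/(2\ell)$. Indeed, $n\log(H_k/H_{k_0})\le(n/H_{k_0})\log(k/k_0)$, while
$$\log\{(en/k)^k\theta^k/k!\}\le-k\log\frac{k^2}{e^2\theta n}\le-(1-o(1))\frac{cn}\ell .$$

Summing (13) over at most $e^{3\sqrt n}$ signatures therefore gives, for closed $F\subset[0,\infty)$,
$$\limsup_{n\to\infty}\frac\ell n\log\left(Q_n^{-1}\sum_{K\ell^2/n\in F}W(\mathbf N)\right)\le\sup_{c\in F}\,(\log c-c).$$
On the other hand, (14) gives $\sum_{\mathbf N}W(\mathbf N)\ge e^{-\theta}T_{k_0}M_{k_0}$. By (12) and (15),

$$\sum_{\mathbf N}W(\mathbf N)=Q_n\exp\{-(1+o(1))\,n/\ell\}. \tag{16}$$

This proves the large deviation upper bound. Convergence in mean follows because $K_n\le n$. For the prior, (16) says that $Z_n^{1/n}=H_{k_0}-1+o(1)$, which is (10).

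**Lower bound.** Fix $0<\epsilon<c$ and take $k=\lfloor cn/\ell^2\rfloor$ in (14). The left side is $Q_n\exp\{(n/\ell)(\log c-c+o(1))\}$. A term on the right with $c'=K\ell^2/n\le c-\epsilon$ has
$$\theta^{k-K}/(k-K)!=\exp\{-(c-c'+o(1))\,n/\ell\},$$
uniformly in $c'$. By the preceding bounds, these terms sum to at most $Q_n\exp\{(n/\ell)(\log(c-\epsilon)-c+o(1))\}$, which is negligible. The other coefficients in (14) are at most $e^\theta$. Dividing by (16),
$$\Pr(c-\epsilon<K\ell^2/n\le c)\ge\exp\{-(I(c)+o(1))\,n/\ell\}.$$
This completes the proof of Theorem 3.1.

**Ranked sizes.** Fix $0<\delta<\epsilon/2$. By (13), (16) and Theorem 3.1, outside an event of probability at most $e^{-\gamma n/\ell}$ we have
$$|K\ell^2/n-1|\le\delta,\qquad D(\mathbf N)\le\delta n/\ell .$$
Put $\bar x=n/H_K\sim n/\ell$. By (11), $\sum_{r\le K}(\sqrt{N_r}-\sqrt{\bar xa_r})^2\le\delta n/\ell$. Let $i\le(1-\epsilon)n/\ell^2$.

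If $N_i\ge(1+\epsilon/2)\bar xa_i$, consider the ranks $r\le i$ with $a_r\le(1+\epsilon/4)a_i$. Since the sizes decrease, each has $N_r/(\bar xa_r)\ge(1+\epsilon/2)/(1+\epsilon/4)$.

If $N_i\le(1-\epsilon/2)\bar xa_i$, consider the ranks $r\ge i$ with $a_i\le(1+\epsilon/4)a_r$. These ranks are at most $K$ for large $n$, and each has $N_r/(\bar xa_r)\le1-\epsilon/4$.

In either case the sum of $a_r$ over the ranks considered is bounded below, uniformly in $i$. The sum of squares is then at least $\kappa\bar x$ for some $\kappa=\kappa(\epsilon,\theta)>0$. This is impossible when $\delta<\kappa/2$, which proves Theorem 3.2. ∎

## B Proof of Theorem 4.1

It remains to verify (12). Write $\log^-u=\max(-\log u,0)$.

**Lemma B.1.** *Let $X_1,\dots,X_k$ be independent copies of a positive variable $X$ with $\mathrm EX=1$, $\mathrm EX^2=V<\infty$ and $\mathrm E\log^-X=\beta$. Put $S=\sum_ia_iX_i/H_k$. For large $k$, with constants depending only on $\theta$,*

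$$\mathrm E(-\log S)=O\!\left(\min\left\{\frac V{\log^2k},\frac{1+\log V}{\log k}\right\}+(\beta+\log\log k)\min\{1,Vk^{-1/4}\}\right). \tag{17}$$

*Proof.* The left side is nonnegative by Jensen's inequality. Let $S_r=\sum_{r<i\le k}a_iX_i/H_k$. For $1\le r\le k$, it has mean $1-H_r/H_k$ and variance at most $V/(rH_k^2)$. Also $\operatorname{Var}S\le2V/H_k^2$. Split
$$-\log S=-\log\max(S,\tfrac12)+\log^-(2S).$$

The first term is at most $1-S+2(1-S)^2$, so its mean is at most $4V/H_k^2$. It is also at most $2|1-S_r|$. With $r=\lceil V\rceil$, this bounds its mean by $2(H_r+1)/H_k$, a bound which is trivial if $r>k$.

The second term is at most $\log^-(a_1X_1/H_k)\,\mathrm I(S_r<\frac12)$, and the two factors are independent. Take $r=\lceil k^{1/4}\rceil$. Then $\mathrm ES_r\to3/4$, and Chebyshev's inequality completes the proof. ∎

Let $k=\lfloor cn/\ell^2\rfloor$. For a distribution $G$, let $S^{(t)}$, $V_t$ and $\beta_t$ be the quantities of the lemma for $X=f(y_t\mid\phi)/f_G(y_t)$ with $\phi\sim G$. Changing measure from $\nu$ to $G$ and applying Jensen's inequality gives

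$$\log M_k\ge-k\,\mathrm{KL}(G\,\|\,\nu)+\log\frac{\prod_tf_G(y_t)}\Lambda-\sum_t\mathrm E(-\log S^{(t)}). \tag{18}$$

Put $\epsilon=\ell^{-2}$. In each setting we construct $G$ with $\mathrm{KL}(G\,\|\,\nu)=O(\log\ell)$ and $\prod_tf_G(y_t)\ge\Lambda e^{-O(n\epsilon)}$. The first two terms in (18) are then $o(n/\ell)$.

For the last term, it suffices to find numbers $b_t\ge2$ and $\delta'>0$ such that

$$\sum_tb_t^{1+\delta'}=O(n),\qquad \beta_t+\log V_t=O(b_t),\qquad V_t\le(b_t\ell)^{O(1)}. \tag{19}$$

To see this, fix a small $\kappa>0$. The first term in (17) is $O(\ell^{-3/2})$ when $b_t\le\kappa\log\ell$. Otherwise it is $O(b_t/\ell)$, and these $b_t$ have sum $o(n)$. The second term is $O((b_t+\log\ell)n^{-1/8})$ when $b_t\le n^\kappa$. Otherwise it is $O(b_t)$, and these $b_t$ have sum $O(n^{1-\kappa\delta'})$. The total is $o(n/\ell)$.

In all three settings we use the bound $V_t\le\sup_\phi f(y_t\mid\phi)/f_G(y_t)$.

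**Normal setting.** By a linear change of variables, assume that the covariance is the identity, so that $f\le1$. Start from a finitely supported mixing distribution with likelihood at least $\Lambda/2$, and let $\hat G$ be the result of one EM step. This step does not decrease the likelihood (Dempster *et al.*, 1977). If $r_{ti}$ are the allocation probabilities, the new weights are $n^{-1}\sum_tr_{ti}$ and the new atoms are $\sum_tr_{ti}y_t/\sum_tr_{ti}$. Jensen's inequality gives $\int|\phi|^2d\hat G\le n^{-1}\sum_t|y_t|^2=O(1)$.

Let $G_1$ have density proportional to $(1+|\phi|)^{-d-3}$, and put
$$G=(1-\epsilon)\,\hat G*\mathrm N(0,\epsilon I)+\epsilon G_1 .$$
This distribution has bounded second moment and density $O(\epsilon^{-d/2})$, so $\mathrm{KL}(G\,\|\,\nu)=O(\log\ell)$. Also $f_G\ge(1-\epsilon)(1+\epsilon)^{-d/2}f_{\hat G}$.

Take $b_t=2+|y_t|^2$. Both $\beta_t$ and $-\log f_G(y_t)$ are at most $-\int\log f(y_t\mid\phi)\,dG=O(b_t)$. The component $G_1$ gives $1/f_G(y_t)=O(b_t^{d+3}/\epsilon)$. Since $V_t\le1/f_G(y_t)$, condition (19) holds.

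**Multinomial setting.** By compactness, some $\hat G$ attains $\Lambda$. Differentiating the likelihood in the direction of a point mass at $\phi$ gives
$$\sum_tf(y_t\mid\phi)/f_{\hat G}(y_t)\le n\qquad\text{for every }\phi$$
(Lindsay, 1983). At the centre of the parameter space, $f(y_t\mid\phi)$ is bounded below. Hence $\sum_t1/f_{\hat G}(y_t)=O(n)$.

Let $G$ be the law of $(1-\epsilon)\phi+\epsilon\phi'$, where $\phi\sim\hat G$ and $\phi'$ is independent and uniform on a fixed small ball about the centre. On the support of $G$, all coordinates are at least a constant times $\epsilon$. It follows that $dG/d\nu\le\epsilon^{-O(1)}$ and $\beta_t=O(\log\ell)$. The totals are bounded, so $f_G\ge(1-\epsilon)^{O(1)}f_{\hat G}$, and therefore $\sum_tV_t=O(n)$. In this setting (17) directly bounds the last sum in (18) by $O(n/\ell^2)$.

**Lipschitz setting.** A ball of radius $r\le1$ centred in the parameter space has $\nu$-measure at least a constant times $r^d$. Take $\hat G$ with likelihood at least $\Lambda/2$. Let $G_1$ be the law obtained by drawing $\phi\sim\hat G$ and then drawing from $\nu$ conditioned on the ball of radius $\epsilon$ about $\phi$. Put $G=(1-\epsilon)G_1+\epsilon\nu$. Then
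$$dG/d\nu=O(\epsilon^{-d}),\qquad f_G(y)\ge(1-\epsilon)e^{-\epsilon b(y)}f_{\hat G}(y).$$

Take $b_t=2+b(y_t)$. By compactness, $|\log X|=O(b_t)$. The component $\epsilon\nu$, integrated over a ball of radius $1/b_t$ about a maximizer of $f(y_t\mid\cdot)$, gives $V_t=O(b_t^d/\epsilon)$. Thus (19) holds. ∎

## C Proof of Theorems 3.3 and 3.4

We return to the prior, for which

$$W(\mathbf N)=\theta^{K-1}(\theta+K)\,\frac{n!}{\prod_jC_j!}\prod_{i=1}^K\frac{a_i^{N_i}}{N_i!}. \tag{20}$$

Choose $\epsilon_n\to0$ so slowly that, with probability at least $1-e^{-\sqrt n}$, we have $|K\ell^2/n-1|\le\epsilon_n$ and the event in (5) fails for $\epsilon=\epsilon_n$. Call a signature *regular* if it has these two properties and $W(\mathbf N)\ge e^{-4\sqrt n}Z_n$. Irregular signatures have total probability at most $2e^{-\sqrt n}$. If $\mathbf N$ is regular, then

$$W(\mathbf N')\le e^{4\sqrt n}\,W(\mathbf N)\qquad\text{for every signature }\mathbf N'. \tag{21}$$

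Steps 1–4 concern an arbitrary sequence of regular signatures, so their conclusions are uniform over regular signatures. Define
$$x=(\theta+1)N_1,\qquad \lambda=\frac x{\theta+K},\qquad L_j=\#\{i:N_i\ge j\},\qquad J=\lfloor n^{1/30}\rfloor .$$
Regularity implies that $N_1-N_2$ has order $n/\ell$, and that

$$x\sim n/\ell,\qquad\lambda\sim\ell,\qquad \theta+L_j\sim\frac x{\max(j,\lambda)}\quad\text{uniformly for }j\le\sqrt n. \tag{22}$$

**Step 1: the largest cluster.** With $\bar x=n/H_K$, we claim that

$$x=\bar x\,(1+o(1/\ell)). \tag{23}$$

Let $r=\lfloor n/\ell^6\rfloor$, $n'=N_1+\dots+N_r$ and $x'=n'/H_r\sim n/\ell$. Replace $N_1,\dots,N_r$ by integers within 1 of $x'a_1,\dots,x'a_r$ that have the same sum. These integers are positive. Sorting the new list can only increase $\prod_ia_i^{N_i}$, and $\prod_jC_j!$ increases by a factor of at most $n^r$. By (20), (21) and Stirling's formula,
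$$\sum_{i\le r}N_i\log\frac{N_i}{x'a_i}=O(r\ell+\sqrt n)=O(n/\ell^5).$$
The term $i=1$ on the right of (11) now gives $x=x'(1+O(\ell^{-2}))$. Hence $n'=xH_r+o(x)$.

Next, (14) gives $T_K\le e^\theta Z_n$. Combining this with (13) and regularity yields $D(\mathbf N)=O(K\log\ell)=O(x\log\ell/\ell)$. Since $H_K-H_r=O(\log\ell)$, (11) and the Cauchy-Schwarz inequality give
$$\sum_{r<i\le K}|N_i-\bar xa_i|\le D(\mathbf N)+2\sqrt{D(\mathbf N)\,\bar x\,(H_K-H_r)}=o(x).$$
As $n=\bar xH_K$, we get $n'=\bar xH_r+o(x)$. Comparing the two expressions for $n'$ proves (23).

**Step 2: an equation for the histogram.** Put
$$\mu_j=\frac{\theta\,x^j}{j!\prod_{s=1}^j(\theta+L_s)}.$$
For $j\le4J$, let $\mathbf N^+$ be obtained by moving $j$ observations from the largest cluster into a new cluster. The largest cluster remains strictly largest. Using $\prod_ia_i^{N_i}=\prod_s\prod_{i\le L_s}a_i$ in (20), we find

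$$\frac{W(\mathbf N^+)}{W(\mathbf N)}=\frac{\theta+K+1}{\theta+K}\cdot\frac{\theta\,(\theta+1)^j\,N_1!/(N_1-j)!}{j!\,(C_j+1)\prod_{s\le j}(\theta+L_s+1)}. \tag{24}$$

Repeat this move, or its inverse when possible, up to $R=\lfloor n^{0.6}\rfloor$ times. Then $N_1$ changes by at most $Rj$, and each $L_s$ with $s\le j$ changes by at most $R$. By (22), the resulting relative error is $O(RJ^2\ell/n)=O(n^{-0.3})$. Thus every ratio (24) encountered equals $(1+O(n^{-0.3}))\,\mu_j/(c+1)$, where $c$ is the current number of clusters of size $j$.

Applying (21) after $R$ forward moves gives $\mu_j\le(1+O(n^{-0.1}))(C_j+R)$. If $C_j\ge R$, applying it after $R$ inverse moves gives $C_j-R\le(1+O(n^{-0.1}))\mu_j$, and this is trivial if $C_j<R$. Since $C_j\le n$,

$$C_j=\mu_j+O(n^{0.9})\qquad\text{uniformly for }j\le4J. \tag{25}$$

**Step 3: two constraints.** Let $Y_j=j^2\mu_j/x$. By (25), $j^2C_j/x=Y_j+o(1)$ for $j\le4J$. From the definition of $\mu_j$,
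$$\log\frac{Y_{j+1}Y_{j-1}}{Y_j^2}=\log\left(1+\frac{C_j}{\theta+L_{j+1}}\right)-\frac1j+O(j^{-2}).$$
For $\lambda-3\lambda^{3/4}\le j\le4J$, (22) gives $C_j=L_j-L_{j+1}=o(x/j)$. Uniformly in that range, therefore, $Y_j=O(j)$ and

$$j\log\frac{Y_{j+1}Y_{j-1}}{Y_j^2}=(1+o(1))\,Y_j-1+o(1). \tag{26}$$

Fix $\epsilon\in(0,1)$. We claim that, for large $n$ and all $\lambda-\lambda^{3/4}\le j\le J$:

(i) $Y_j<1+\epsilon$;

(ii) if $Y_j\le1-\epsilon$, then $Y_j>Y_{j-1}$.

Suppose that (i) fails at $j$. By (26), $\log Y$ is strictly convex there, so it increases in at least one direction. Move $\lfloor j^{3/4}\rfloor$ steps in that direction. By induction $Y$ stays above $1+\epsilon$, and the increments of $\log Y$ grow by at least $\epsilon/(4j)$ at each step. At the end, $\log Y$ is at least a positive constant times $\sqrt j$. This contradicts $Y=O(j)$.

Suppose that (ii) fails at $j$. By (26), $\log Y$ is concave wherever $Y\le1-\epsilon$. By induction, $Y$ is nonincreasing from $j$ to $2J$. Then
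$$L_J-L_{2J}=\sum_{J\le i<2J}C_i\le(1-\epsilon+o(1))\frac x{2J},$$
which contradicts (22).

**Step 4: the transition near $j=\lambda$.** Define
$$\tau_j=\frac{j-\lambda}{\sqrt\lambda},\qquad u_j=\sqrt\lambda\,\frac{K-L_j}{\theta+K},\qquad U_j=-\sum_{s\le j}\log\left(1-\frac{u_s}{\sqrt\lambda}\right),$$
$$g_j=\sqrt{2\pi\lambda}\,\frac{e^{-\lambda}\lambda^j}{j!},\qquad A=\frac{\theta e^\lambda}{\theta+K}\sqrt{\frac\lambda{2\pi}}.$$
Then $\mu_j=\theta e^{U_j}\lambda^j/j!$. Together with (25), this gives, for $j\le2\lambda$,

$$(\lambda/j)^2\,Y_j=Ag_je^{U_j},\qquad u_j=\frac1{\sqrt\lambda}\sum_{1\le i<j}Ag_ie^{U_i}+O(n^{-0.05}). \tag{27}$$

Standard Poisson estimates give $g_j=e^{-\tau_j^2/2}+o(1)$ for bounded $\tau_j$, and $g_j=O(e^{\tau_j})$ for all $j$.

Fix $T>0$. The sequence $U_j$ is nonnegative and nondecreasing. Applying (i) at $j=\lfloor\lambda+T\sqrt\lambda\rfloor$ shows that $A$ and $Ae^{U_j}$ are bounded for $\tau_j\le T$. In that range, (27) gives

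$$u_j=O(e^{\tau_j}+n^{-0.05}),\qquad U_j=\frac1{\sqrt\lambda}\sum_{s\le j}u_s+o(1)=O(e^{\tau_j})+o(1). \tag{28}$$

As functions of $\tau_j$, both sequences are thus locally bounded and asymptotically equicontinuous, and their left tails are uniformly small. By the Arzelà-Ascoli theorem, every subsequence has a further subsequence along which $A\to A_*\ge0$ and $(Y_j,u_j,U_j)$ converges locally uniformly. The limit $(\eta,u,U)$ satisfies
$$\eta(\tau)=A_*e^{-\tau^2/2+U(\tau)},\qquad u(\tau)=\int_{-\infty}^\tau\eta,\qquad U(\tau)=\int_{-\infty}^\tau u .$$

Put $v(\tau)=u(\tau)-\tau$, so that $\eta'=v\eta$ and $v'=\eta-1$. For bounded $\tau_j$,
$$\sqrt\lambda\,\log\frac{Y_j}{Y_{j-1}}=\sqrt\lambda\left\{2\log\frac j{j-1}-\log\frac j\lambda-\log\left(1-\frac{u_j}{\sqrt\lambda}\right)\right\}=u_j-\tau_j+o(1).$$
Constraints (i) and (ii) therefore become

$$\eta\le1\text{ everywhere},\qquad v\ge0\text{ wherever }\eta<1. \tag{29}$$

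If $A_*=0$, then $\eta\equiv0$ and $v=-\tau$, contrary to (29). So $A_*>0$. Differentiation shows that $\eta-1-\log\eta-v^2/2$ is constant. Letting $\tau\to-\infty$ and using (28) identifies the constant:
$$\eta-1-\log\eta=\tfrac12v^2+\kappa,\qquad\kappa=-1-\log A_* .$$

- If $\kappa>0$, then $\eta$ stays a fixed distance below 1. Since $v'=\eta-1$, the function $v$ eventually becomes negative, contrary to (29).
- If $\kappa<0$, then $v^2\ge-2\kappa$ everywhere. As $v$ is positive near $-\infty$, we have $v\ge\sqrt{-2\kappa}$. Hence $\eta\to\infty$, again contrary to (29).

Thus $A_*=1/e$. The value $\eta=1$ would force $v=0$. This point is an equilibrium of the system, and a nonconstant solution cannot reach it. Hence $0<\eta<1$ and $v>0$, so $\eta$ solves (8). Solutions of the differential equation in (8) with values in $(0,1)$ are translates of one another, and at most one translate has the required behaviour at $-\infty$. So $\rho$ exists, is unique, and equals $\eta$.

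All subsequential limits agree. Therefore $A\to1/e$, and $Y_j=\rho(\tau_j)+o(1)$ for bounded $\tau_j$. By (ii), once $Y_j$ exceeds $1-\epsilon$, it stays above $1-\epsilon$ up to $j=J$. Together with (i) and $\rho(\infty)=1$, this shows that for every $T$,

$$Y_j\sim\rho(\tau_j)\qquad\text{uniformly for }\lambda-T\sqrt\lambda\le j\le J. \tag{30}$$

**Step 5: conclusion.** Take logarithms in $A\to1/e$, using $K\sim n/\ell^2$ and $\lambda\sim\ell$. This gives $\lambda=\lambda_n+o(1)$. Also $H_K=\ell-2\log\ell-\psi(1+\theta)+o(1)$. By (23),
$$\theta+K=\frac x\lambda=\frac{n\,(1+o(1/\ell))}{\lambda_n\,\{\ell-2\log\ell-\psi(1+\theta)\}}.$$
Expanding the right side proves Theorem 3.3, since irregular signatures contribute $o(1)$ to the expectation.

Theorem 3.4(b) follows in the same way from (30). Indeed, $j^2C_j/x=Y_j+o(1)$, and $\lambda-\ell=o(\sqrt\ell)$ allows us to centre at $\ell$.

For Theorem 3.4(a), put $\bar\mu=\theta\lambda_n^j/j!$. Eventually $1\le j\le\lambda_n$, so $\bar\mu\ge\theta\lambda_n\to\infty$. On regular signatures, (28) gives $U_j=o(1)$, and $(\lambda/\lambda_n)^j\to1$. Hence $\mu_j\sim\bar\mu$.

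Let $p\in\{1,2\}$, and let $\mathbf N'$ be obtained from $\mathbf N$ by $p$ forward moves of Step 2. If either signature is regular, (24) gives
$$(C_j(\mathbf N'))_p\,W(\mathbf N')=(1+o(1))\,\bar\mu^p\,W(\mathbf N),$$
where $(c)_p$ is the falling factorial. This correspondence is one-to-one. Summing over regular $\mathbf N$ bounds $\mathrm E(C_j)_p$ from below. Summing over regular $\mathbf N'$ with $C_j\ge p$ bounds it from above, up to an error $2n^2e^{-\sqrt n}$. Hence $\mathrm E(C_j)_p\sim\bar\mu^p$ for $p=1,2$, and Chebyshev's inequality completes the proof. ∎

## D Proof of Theorem 3.5

Consider a signature with $k$ parts. Let $\delta_1\le\dots\le\delta_k$ be its sizes minus $n/k$, and put $\|\delta\|=\sum_i|\delta_i|$. We first show that

$$\sum_i\delta_i\log(\theta+i)\ge\kappa\|\delta\|,\qquad\kappa=\frac1{4(1+\theta)}. \tag{31}$$

A nondecreasing vector with sum zero is a nonnegative combination of the vectors with entries $\mathrm I(i>r)-(k-r)/k$, for $1\le r<k$. The $r$-th of these has norm $2r(k-r)/k$. The increments of $\log(\theta+i)$ for $i\le k$ are at least $1/(\theta+k)$. So the inner product of the $r$-th vector with $(\log(\theta+i))_i$ is at least
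$$\frac{r(k-r)}k\cdot\frac{k/2}{\theta+k}.$$
The triangle inequality now gives (31).

Let $\widetilde W(\mathbf N)$ be the analogue of (20) for RS, and put
$$F_k=\frac{n!\,(a_1\cdots a_k)^{n/k}}{k!\,\Gamma(1+n/k)^k}.$$
By (31) and the log-convexity of $\Gamma$,
$$\widetilde W(\mathbf N)\le\theta^{k-1}(\theta+k)\,F_k\,\frac{k!}{\prod_jC_j!}\,e^{-\kappa\|\delta\|}.$$
The factor $k!/\prod_jC_j!$ converts a sum over signatures into a sum over ordered lists of sizes. Dropping the constraint on the total size leaves a product of $k$ geometric series, so

$$\sum_{\mathbf N:\,K=k}\widetilde W(\mathbf N)\,e^{\kappa\|\delta\|/2}\le e^{O(k)}F_k. \tag{32}$$

Conversely, take the signature whose sizes differ by at most one. It satisfies
$$\sum_i\delta_i\log(\theta+i)=\sum_i\delta_i\log\frac{\theta+i}{\theta+k}\le\sum_i\log\frac ki\le k .$$
It also has $\prod_jC_j!\le k!$. Finally, $\prod_iN_i!\le e^{O(k)}\Gamma(1+n/k)^k$, because $\sum_i\delta_i=0$ and $\log\Gamma(1+s)$ has bounded second derivative for $s\ge0$. The weight of this signature is therefore at least $e^{-O(k)}F_k$.

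Thus the total weight of $\{K=k\}$ is $e^{O(k)}F_k$. By (32) and Markov's inequality, there is $B$ such that

$$\Pr(\|\delta\|>Bk\mid K=k)\le e^{-k}. \tag{33}$$

Stirling's formula gives, uniformly in $1\le k\le n$,
$$\log F_k=n-\left(\theta+\frac12\right)\frac nk\log k-\frac k2\log(nk)+O\left(k+\frac nk\right).$$
For $k=c\sqrt n$, uniformly on compact sets of $c>0$, this equals
$$n-\frac{\ell\sqrt n}4\left(\frac{2\theta+1}c+3c+o(1)\right).$$
The bracket has its unique minimum at $c=\sqrt{(2\theta+1)/3}$.

It remains to exclude other values of $k$. Let $M$ and $k_1$ be large constants.

- For $k\ge M\sqrt n$, the log weight is at most $n-k\ell/4$.
- For $k_1\le k\le\sqrt n/M$, it is at most $n-(n\log k)/(4k)\le n-M\ell\sqrt n/10$.
- For $k<k_1$, it is at most $n\log\{k/(k!)^{1/k}\}+O(\ell)$. The coefficient of $n$ is less than 1, since $k!>(k/e)^k$.

Hence any fixed deviation of $K_n/\sqrt n$ from $\sqrt{(2\theta+1)/3}$ has probability at most $e^{-\gamma\ell\sqrt n}$ for some $\gamma>0$. This proves convergence in probability and in mean, and (33) gives the remaining assertion. ∎
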